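# Failure of the Sum-of-Smoothness Rule in Panels with a Generated Coordinate

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error of an orthogonal estimator is usually governed by a product of two nuisance errors, and hence by the sum of two smoothness orders. We show that this rule fails when one regressor is a unit coordinate measured from the unit's history. In the partially linear panel model of Zhou (2026), we determine the minimax rate for the slope, up to a factor $N^{o(1)}$, for panel lengths ranging from a constant to $N$. The rate has three nonparametric regimes, and only one depends on the sum. With $d\ge2$ covariates and Hölder orders $\tau_-\le\tau_+$, inference at rate $\sqrt{NT}$ is possible for $N=T^\gamma$ when $\gamma$ is below the median of $\tau_-+\tau_+-1$, $2\tau_+-(d+1)/2$ and $\tau_++3\tau_-$. It is impossible above that median. The optimal estimator learns unit-specific regressors from the rougher nuisance function.

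## 1 Introduction

A rough nuisance function can reveal the confounding that it creates. Zhou [Zho26] studies a partially linear panel whose nuisance functions $m_0(x,a)$ and $h_0(x,a)$ depend on a unit coordinate measured with error of order $T^{-1/2}$. Separating dates removes one part of the resulting bias. The other part is proportional to $T^{-1}\int\partial_am_0\,\partial_ah_0$, the product of the errors induced in the two functions. Zhou corrects both when $N/T$ converges to a positive constant. Higher-order corrections lead to another product, of order $T^{-(\tau_m+\tau_h)/2}$, formed from the components that the measurements cannot resolve. This paper asks whether that product is the true limit, so that smoothness is equally valuable in either function.

A one-factor example suggests that it is not. Let $m_0=Aw(a)\Lambda(x)$ and $h_0=Bw(a)\Lambda(x)$, where $A>B$, $\int\Lambda^2=1$, and $w$ oscillates on a scale much shorter than $T^{-1/2}$. Controlling for the measured coordinate leaves confounding of order $AB$. However, for well-separated dates $t,t'$,

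$$\mathbb E\big[\{D_{it}-\Lambda(X_{it})\Lambda(X_{it'})D_{it'}\}(Y_{it}-\theta_0D_{it})\big]=0 .$$

One unit-specific regressor therefore removes the confounding once $\Lambda$ is known. Whether $\Lambda$ can be learned depends on the larger amplitude $A$, not on $AB$. A rough function cannot use its full amplitude without exposing the direction in which it acts.

We turn this observation into matching upper and lower bounds. When the two orders are close, their sum determines the rate. When they are further apart, the smoother function alone determines it. When they are very far apart, the rougher function matters again, because it can generate many irrelevant factors that conceal the relevant ones. With two covariates, orders $(6,6)$ permit $\sqrt{NT}$ inference up to $N\approx T^{11}$, while orders $(4,8)$ permit it up to $N\approx T^{14.5}$. The same three regimes appear when $T$ is fixed.

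With observed regressors of known density, the Hölder rates of Robins et al. [RLTvdV08, RTLvdV09] depend on the sum of the orders. Higher-order panel corrections remove successive powers of the first-step error [BJNW26, BDPW26]. These tools lead to the first regime. The contribution here is the two faster regimes and the proof that no further improvement in the exponent exists. Hu and Simchi-Levi [HSL26] obtain asymmetric rates in a different problem, with observed regressors and black-box learners.

The estimator combines several earlier ideas. Local principal components come from Feng [Fen20], separate samples for the two fits from Newey and Robins [NR18], and unbiased estimation of Taylor polynomials from the construction in [BJNW26]. Armstrong, Weidner and Zeleneev [AWZ22] bound panel bias by pairing operator and nuclear norms. Chen and Freeman [CF26] use factors that are strong in a regressor to handle factors that are weak in the outcome. The lower bounds draw on moment matching for variance estimation [SGWH19] and on the detection threshold for spiked covariances [OMH13]. An argument in the manner of Han's entropy inequality [Han78] handles unequal amplitudes.

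Section 2 states the model. Section 3 defines the rate. Sections 4 and 5 give the estimator and the main results, and Section 6 concludes. The appendices contain the proofs.

## 2 Model and Minimax Risk

For $i\le N$ and $t\le T$, observe $(Y_{it},D_{it},X_{it},Z_{it})$ with $X_{it}\in[0,1]^d$, $d\ge1$, and

$$Z_{it}=\alpha_i+\zeta_{it},\qquad D_{it}=m_0(X_{it},\alpha_i)+v_{it},\qquad Y_{it}=\theta_0D_{it}+h_0(X_{it},\alpha_i)+\varepsilon_{it}.$$

Write $\tau_-=\min\{\tau_m,\tau_h\}$, $\tau_+=\max\{\tau_m,\tau_h\}$ and $s=\tau_m+\tau_h$.

**Assumption 2.1.** *Fix an integer $L\ge0$ and a constant $\bar C\ge6$.*

(i) Design. *The coordinates $\alpha_i$ are uniform on $[0,1]$ and the covariates are uniform on $[0,1]^d$. The units' disturbance histories have a common law. All coordinates, covariates and histories are mutually independent.*

(ii) Disturbances. *The processes $(\zeta,v)$ and $\varepsilon$ are independent of each other. Each is centered, strictly stationary and $L$-dependent. Moreover, $\mathbb E\exp\{(\zeta^2+v^2+\varepsilon^2)/\bar C\}\le2$ and $\mathbb Ev^2,\mathbb E\varepsilon^2\ge1/\bar C$.*

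(iii) Smoothness. *The quantities $|\theta_0|$, $\|m_0\|_{C^{\tau_m}}$ and $\|h_0\|_{C^{\tau_h}}$ are at most $\bar C$, where $\tau_-\ge1$ and $s\ge(d+5)/2$.*

(iv) Panel size. $8(L+1)\le T\le N$.

The disturbance law is unknown, and $v$ may be correlated with $\zeta$. Part (iii) includes every pair of orders allowed in [Zho26, Theorem 5.3], which requires $\tau_->3$ and $s>d+1$. The coordinates are random here, whereas Zhou uses a deterministic quasi-uniform grid.

The minimax risk over this class is

$$\mathfrak R_{NT}=\inf\Big\{z>0:\ \inf_{\tilde\theta}\sup_{\mathbb P}\mathbb P(|\tilde\theta-\theta_0|>z)\le\tfrac14\Big\}.$$

## 3 Three Limits on Unresolved Confounding

Let $F,H$ be random elements of a Hilbert space, with $H$ confined to a fixed subspace of dimension $n$. Projecting $F$ on that subspace and applying Cauchy–Schwarz gives

$$|\mathbb E\langle F,H\rangle|\le\big(n\,\|\mathbb E[F\otimes F]\|_{\rm op}\,\mathbb E\|H\|^2\big)^{1/2}.\tag{3.1}$$

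The usual product bound involves the trace of $\mathbb E[F\otimes F]$. Inequality (3.1) involves its largest eigenvalue, which principal components can reduce.

For $k\ge1$, put $k_*=\max\{k,\sqrt T\}$ and define

$$A_1=k_*^{-\tau_-},\qquad A_2=\Big(\frac{k_*^{d+2}}{NT^{5/2}}\Big)^{1/4},\qquad A_3=k_*^{1/2}\big(\sqrt T\,k^d\big)^{-\tau_--1/2},$$

$$\nu(k)=\frac{k^{d/2}}{\sqrt N\,T},\qquad \beta(k)=k_*^{-\tau_+}\operatorname{med}\{A_1,A_2,A_3\}.$$

Since $A_3\le A_1$, the median equals $\min\{A_1,\max(A_2,A_3)\}$.

These quantities have an informal interpretation. Giving each unit about $k^d$ regressors of its own costs sampling error $\nu(k)$. The unresolved part of the smoother function then has size $k_*^{-\tau_+}$. On a coordinate cell of width $T^{-1/2}$, it has about $k_*/\sqrt T$ factors. Three amplitudes govern the part of the rougher function that loads on these factors:

- $A_1$ is the largest amplitude allowed by smoothness.
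- $A_2$ is the largest amplitude at which the factors remain below the spectral noise.
- $A_3$ is the largest amplitude at which they can be concealed among $k^d$ equally strong factors of the rougher function.

The function $\beta$ is continuous and nonincreasing, because $\tau_+>(d+2)/4$. Let $k^\circ$ be the least $k\ge1$ with $\nu(k)\ge\beta(k)$, and set $\rho_{NT}=\nu(k^\circ)$. Then

$$\min\{\nu(k),\beta(k)\}\le\rho_{NT}\le\max\{\nu(k),\beta(k)\}\qquad\text{for all }k\ge1.\tag{3.2}$$

## 4 Feasible Estimation

### 4.1 Bases, tuning and sample splits

Fix a small $\eta>0$ and then a large integer $q$. For large dyadic $j$, let $\mathcal V_j$ be the $j$-dimensional boundary-corrected wavelet space on $[0,1]$ [CDV93]. These spaces are nested and can be chosen to contain all polynomials of degree at most $q$. Each has an orthonormal $C^q$ basis $\phi_j$, with derivatives of order $l\le q$ bounded by $Cj^{l+1/2}$. The supports have length at most $C/j$, and an interval of length $w$ meets at most $C(1+jw)$ of them.

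Let $P_j$ project in $x$ on $\mathcal V_j^{\otimes d}$, let $P_j^a$ project in $a$ on $\mathcal V_j$, and put $E_j=P_j-P_{j/2}$. These operators are uniformly bounded in supremum norm, and

$$\|(I-P_j)f\|_\infty+\|(I-P_j^a)f\|_\infty\le Cj^{-\tau}\|f\|_{C^\tau},\qquad \tau\le q.\tag{4.1}$$

Let $k$ be the least dyadic number at least $\max\{k^\circ,T^{1/(d+1)}\}$. Let $J$ be the greatest dyadic number at most $\min\{T^{1/2-\eta},(NT)^{1/(d+2)}\}$.

Divide the units into three nearly equal groups, called *evaluation*, *pooled* and *spectral*. Use one half of the dates for evaluation. From the other half, keep every $(L+1)$th date, starting $L+1$ dates away. Form four equal folds, numbered $0,\dots,3$, from the retained dates. Given $\alpha_i$, the retained observations are independent, identically distributed, and independent of the evaluation half.

For a variable $Q$ and a projection $P$ with kernel $P(x,x')$, write $P\hat Q_i^{(l)}(x)$ for the average of $P(x,X_{it})Q_{it}$ over fold $l$.

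### 4.2 The own-unit fit

Cut $[0,1]$ into $\lceil\sqrt T\rceil$ equal cells. Let $b_i$ be the cell containing the fold-0 mean of $Z_{it}$, clipped to $[0,1]$. For each cell $b$ and dyadic $j\in(k,N]$, let $\hat C_{bj}$ be the symmetric part of the spectral-group average of

$$\mathbf 1\{b_i=b\}\sum_{Q\in\{D,Y\}}E_j\hat Q_i^{(1)}\otimes E_j\hat Q_i^{(2)}.$$

Let $\hat P_{bj}$ project on the eigenvectors of its $k^d$ largest eigenvalues within the range of $E_j$. Set

$$\hat P_b=P_k+\sum_j\hat P_{bj}\qquad\text{if }N>T^{(d+1)/2}\text{ and }A_2<A_1,\tag{4.2}$$

and $\hat P_b=P_k$ otherwise. For an evaluation unit, define $Q_i^{\rm own}=\hat P_{b_i}\hat Q_i^{(1)}$.

### 4.3 The pooled fit and the slope

If $k\ge T$, set $Q_i^{\rm pool}=0$. Otherwise, divide fold 3 into $q$ equal parts, with $Z$-means $\bar Z_i^0,\dots,\bar Z_i^{q-1}$. Let $\check\alpha_i$ be $\bar Z_i^0$ clipped to $[0,1]$, and define

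$$\hat\phi_i=\sum_{l=0}^{q-1}\frac{\phi_J^{(l)}(\check\alpha_i)}{l!}\prod_{n=1}^{l}(\bar Z_i^n-\check\alpha_i).$$

Let $Q_i^{\rm pool}$ be the average of $\hat\phi_i^\top\hat\phi_{i'}\,P_J\hat Q_{i'}^{(1)}$ over units $i'$ in the pooled group.

Rotate the three groups and exchange the two halves, so that every observation is evaluated once. Put

$$S(Q,Q')=\frac1{NT}\sum_{i,t}\{Q_{it}-Q_i^{\rm own}(X_{it})\}\{Q'_{it}-Q_i'^{\,\rm pool}(X_{it})\}.$$

The estimator is $\hat\theta=S(D,Y)/S(D,D)$ if $\tau_m\le\tau_h$, and $\hat\theta=S(Y,D)/S(D,D)$ otherwise. It is zero if the denominator vanishes. In both cases the own-unit fit is applied to the rougher equation.

## 5 Asymptotic Theory

### 5.1 The main theorem

Let $\gamma_v$ and $\gamma_\varepsilon$ denote the autocovariance functions of $v$ and $\varepsilon$.

**Theorem 5.1** (Minimax rate). *Under Assumption 2.1, for every $\delta>0$ there are constants $c,C,N_0$ such that, for all $N\ge N_0$ and all admissible $T$,*

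$$c\{(NT)^{-1/2}+N^{-\delta}\rho_{NT}\}\le\mathfrak R_{NT}\le C\{(NT)^{-1/2}+N^{\delta}\rho_{NT}\}.$$

*If $\eta$ is small enough and $q$ is large enough, then, uniformly over the class and over $T$,*

$$\hat\theta-\theta_0=\frac1{NT\gamma_v(0)}\sum_{i,t}v_{it}\varepsilon_{it}+O_p(N^\delta\rho_{NT})+o_p\big((NT)^{-1/2}\big).\tag{5.1}$$

### 5.2 Inference and short panels

Let $\gamma^*$ be the median of the applicable $\gamma$ row below, and let $s^*$ be the median of the last row.

| | Sum regime | Spectral regime | Concealment regime |
|---|---|---|---|
| $\gamma_1,\gamma_2,\gamma_3$ for $d=1$ | $2s-1$ | $4\tau_+-\frac52$ | $2\tau_++3\tau_--\frac12$ |
| $\gamma_1,\gamma_2,\gamma_3$ for $d\ge2$ | $s-1$ | $2\tau_+-\frac{d+1}2$ | $\tau_++3\tau_-$ |
| $s_1,s_2,s_3$ | $s$ | $2\tau_+-1$ | $\tau_++d\tau_-+\frac{d-1}2$ |

**Corollary 5.2** (Range of $\sqrt{NT}$ inference). *Let $N\to\infty$ under Assumption 2.1.*

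(i) *Suppose $N\le T^\gamma$ for some $\gamma<\gamma^*$ and the disturbance law is fixed. For small enough $\eta$ and large enough $q$,*

$$\sqrt{NT}(\hat\theta-\theta_0)\rightsquigarrow\mathcal N(0,\sigma^2),\qquad \sigma^2=\gamma_v(0)^{-2}\sum_{|j|\le L}\gamma_v(j)\gamma_\varepsilon(j)>0.$$

*Substituting the sample autocovariances of $\hat v=D-D^{\rm pool}$ and $\hat\varepsilon=Y-Y^{\rm pool}-\hat\theta\hat v$ estimates $\sigma^2$ consistently.*

(ii) *If $N\ge T^\gamma$ for some $\gamma>\gamma^*$, then $\sqrt{NT}\,\mathfrak R_{NT}$ diverges at a polynomial rate in $N$.*

The variance in part (i) is the one Zhou obtains when $N\asymp T$, so the wider range has no first-order cost. The sum regime gives the correct exponent exactly when $|\tau_m-\tau_h|\le(d-1)/2$ for $d\ge2$, and when $|\tau_m-\tau_h|\le3/4$ for $d=1$.

**Corollary 5.3** (Fixed panel length). *If $T$ is fixed, then $\mathfrak R_{NT}=N^{-s^*/(2s^*+d)+o(1)}$. In particular, $s^*>s$ exactly when $d\ge2$ and $|\tau_m-\tau_h|>1$.*

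## 6 Conclusion

With a generated coordinate, the division of smoothness between the two nuisance functions affects the minimax exponent. A large unresolved component of the rougher function can be found and removed, unless it is spread over many factors.

The results have several limits. They leave a factor $N^{o(1)}$ and do not settle the boundary $N=T^{\gamma^*}$. The lower bound uses Gaussian disturbances, while Zhou assumes bounded ones. The estimator uses the uniform designs, the dependence range and the smoothness orders. It is built to establish attainability, and we make no claim about its finite-sample performance.

**Appendix roadmap.** Appendix A proves (5.1), which implies the upper bound. Appendix B proves the lower bound. Appendix C derives the corollaries.

Throughout, $N$ is large, $\rho=\rho_{NT}$, and all bounds are uniform over the class and over $T$. Multiplicative constants may depend on $\eta$ and $q$. Constants in exponents of $N$, $T$ and $k$ do not. We write $x\lesssim y$ for $x\le CN^{C\eta}y$.

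## A Proof of the Upper Bound

### A.1 Preliminary bounds

Since $\nu(k^\circ)\ge\beta(k^\circ)\ge(k^\circ T)^{-C}$, we have $N\le(k^\circ T)^C$. Hence $k\ge N^c$, and $k^\circ<T$ implies $N\le T^C$. Since $\beta(k)\le k^{-s}$, we also have $k^\circ\le(NT^2)^{1/(2s+d)}\le\sqrt N$ and $\rho\le N^{-c}$. Finally, $\nu(T^{1/(d+1)})=(NT)^{-1/2}T^{-1/(2d+2)}$. Therefore

$$\nu(k)+\beta(k)\le C\bar\rho,\qquad \bar\rho:=\rho+N^{-c}(NT)^{-1/2}.\tag{A.1}$$

Let $(U,V)=(D,Y-\theta_0D)$ if $\tau_m\le\tau_h$, and reverse the pair otherwise. Write $U=f(X,\alpha)+u$ and $V=g(X,\alpha)+w$. Then $f\in C^{\tau_-}$, $g\in C^{\tau_+}$ and $uw=v\varepsilon$. With the projections held fixed, $S$ is bilinear, so

$$\hat\theta-\theta_0=S(U,V)/S(D,D).$$

Put $f_i=f(\cdot,\alpha_i)$ and $g_i=g(\cdot,\alpha_i)$. Norms and inner products refer to $L^2(dx)$. For $Q\in\{D,Y,U,V\}$, a fixed projection $P$ and a fixed function $\varphi$,

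$$\operatorname{Var}\big(\langle\varphi,P\hat Q_i^{(l)}\rangle\mid\alpha_i\big)\le C\|\varphi\|^2/T.\tag{A.2}$$

Also $P_j(x,x)\le Cj^d$. Let $\Pi=P_JP_J^a$ if $k<T$, and $\Pi=0$ otherwise.

**Lemma A.1** (Pooled fit). *If $k<T$, then $|\mathbb E[\hat\phi_i\mid\alpha_i]-\phi_J(\alpha_i)|\le N^{-3}$ and, for $i\ne i'$,*

$$\mathbb E[(\hat\phi_i^\top\hat\phi_{i'})^2\mid\alpha_i,\alpha_{i'}]^{1/2}\le CJ(1+J|\alpha_i-\alpha_{i'}|)^{-2}.\tag{A.3}$$

*Moreover, $\delta_g^2:=\sup_{x,a}\mathbb E[\{g_i(x)-V_i^{\rm pool}(x)\}^2\mid\alpha_i=a]\to0$. The same holds with $D$ or $Y$ in place of $V$.*

*Proof.* Given $(\alpha_i,\check\alpha_i)$, the mean of $\hat\phi_i$ is the Taylor polynomial of $\phi_J$ about $\check\alpha_i$, evaluated at $\alpha_i$. The expected remainder is at most $CJ^{q+1/2}T^{-q/2}\le CT^{1/4-\eta q}$. This is below $N^{-3}$ for large $q$, because $N\le T^C$.

By local support, $\hat\phi_i^\top\hat\phi_{i'}$ vanishes unless $|\check\alpha_i-\check\alpha_{i'}|\le C/J$. Its absolute value is at most

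$$CJ\prod_{n=1}^{q-1}(1+J|\bar Z_i^n-\check\alpha_i|)(1+J|\bar Z_{i'}^n-\check\alpha_{i'}|).$$

Every moment of $J|\bar Z_i^n-\alpha_i|$ is bounded. The nonvanishing event therefore has conditional probability at most $C(1+J|\alpha_i-\alpha_{i'}|)^{-8}$. Cauchy–Schwarz gives (A.3).

Given unit $i$'s data, $V_i^{\rm pool}(x)$ is an average of independent terms. By (A.2) and (A.3), its conditional variance has mean at most $C(J/N)(1+J^d/T)\to0$ given $\alpha_i$. Up to $CN^{-3}|\hat\phi_i|$, its conditional mean is

$$\sum_{l<q}\frac{\partial_a^l\Pi g(x,\check\alpha_i)}{l!}\prod_{n=1}^l(\bar Z_i^n-\check\alpha_i).$$

Since $|\partial_a^l\Pi g|\le CJ^l$, this differs from $\Pi g(x,\alpha_i)$ by $O(J/\sqrt T)$ in conditional $L^2$. Finally, $\|g-\Pi g\|_\infty\le C/J$. Only Lipschitz smoothness was used. $\square$

### A.2 Sampling expansion

Put $\varrho_i=(I-\hat P_{b_i})f_i$. For each of the six splits, define the drift

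$$\mathcal E=\mathbb E\big[\langle\varrho_i,(g-\Pi g)(\cdot,\alpha_i)\rangle\mid\text{spectral group}\big].$$

**Lemma A.2.** *We have $S(D,D)=\gamma_v(0)+o_p(1)$. Moreover, $S(U,V)-(NT)^{-1}\sum v_{it}\varepsilon_{it}$ equals a convex combination of the six drifts plus $O_p(\bar\rho\sqrt{\log N})+o_p((NT)^{-1/2})$.*

*Proof.* Fix a split. Let $e_{f,i}=f_i-U_i^{\rm own}$ and $e_{g,i}=g_i-V_i^{\rm pool}$. The rank of $\hat P_b$ is at most $Ck^d\log N$, so

$$\delta_f^2:=\mathbb E\|e_{f,i}\|^2\le Ck^{-2}+Ck^d\log N/T.$$

If $k\ge T$, then $\delta_g\le C$ and $(NT)^{-1/2}\le\nu(k)$. Together with (A.1) and Lemma A.1, this shows that $(NT)^{-1/2}(\delta_f+\delta_g+\delta_f\delta_g)$ always has the order of the stated remainder.

Expand $(u+e_f)(w+e_g)$ and condition on the coordinates and training data. The terms $ue_g$, $we_f$ and $e_fe_g-\langle e_f,e_g\rangle$ are centered, independent across units and $L$-dependent over dates. Given $\alpha_i$, the functions $e_{f,i}$ and $e_{g,i}$ are independent, since they use different folds and groups. The three averages therefore have $L^2$ norms at most $C(NT)^{-1/2}$ times $\delta_g$, $\delta_f$ and $\delta_f\delta_g$, respectively.

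It remains to average $\langle e_{f,i},e_{g,i}\rangle$ over units. The difference $e_{f,i}-\varrho_i$ is centered fold-1 noise. By (A.2), it contributes $O_p(\delta_g(NT)^{-1/2})$. Given the spectral group, the rest is a two-sample U-statistic with kernel

$$W_{ii'}=\langle\varrho_i,g_i\rangle-\hat\phi_i^\top\hat\phi_{i'}\langle\varrho_i,P_J\hat V_{i'}^{(1)}\rangle,$$

where the second term is absent if $k\ge T$. By Lemma A.1, its mean is $\mathcal E+O(N^{-2})$.

We have $P_k\varrho_i=0$ and $\|\varrho_i\|\le Ck^{-\tau_-}$. By (4.1) and (A.2), both inner products in $W_{ii'}$ have conditional $L^2$ norm at most $C(k^{-s}+k^{-1}T^{-1/2})$. This is at most $Ck^{-1}T^{-1/2}$, because $k^{d+1}\ge T$. Hence

$$\mathbb E[W_{ii'}^2\mid\alpha_i,\alpha_{i'}]^{1/2}\le Ck^{-1}T^{-1/2}\{1+J(1+J|\alpha_i-\alpha_{i'}|)^{-2}\}.$$

The term in braces has bounded integral in either coordinate. By Minkowski's inequality, both first-order Hoeffding projections have norm at most $Ck^{-1}T^{-1/2}$. The kernel itself has norm at most $C\sqrt J\,k^{-1}T^{-1/2}$. As $J\le N$, the U-statistic has standard deviation $O(k^{-1}(NT)^{-1/2})$.

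For $S(D,D)$, repeat the argument with $f=g=m_0$. Bounding the two inner products by $C/k$ gives standard deviation $O(N^{-1/2})$ and drift $O(1/k)$. $\square$

### A.3 The drift

**Lemma A.3.** $\mathbb E|\mathcal E|\lesssim\bar\rho$.

*Proof. Without the spectral step.* If $\hat P_b=P_k$, then $\Pi'=(I-P_k)(I-\Pi)$ is an orthogonal projection in $L^2(dx\,da)$. Thus

$$|\mathcal E|=\Big|\int\Pi'f\,\Pi'g\Big|\le C\max\{k,J\}^{-s}\lesssim k_*^{-s}+(NT)^{-s/(d+2)}.$$

The last term is at most $N^{-c}(NT)^{-1/2}$. If $A_2\ge A_1$, then $k_*^{-s}=\beta(k)$. If $N\le T^{(d+1)/2}$, then $k_*^{-s}\le T^{-(d+5)/4}\le N^{-c}(NT)^{-1/2}$. We may therefore assume that (4.2) applies. In that case $J\ge T^{1/2-\eta}/2$.

*Reduction to operator norms.* Enlarge cell $b$ by $N^\eta/\sqrt T$ on each side to obtain an interval $I_b$. The probability that $\alpha_i\notin I_{b_i}$ is smaller than every power of $N$, and this event contributes negligibly below.

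Let $\ell_0=\theta_0m_0+h_0$, $\pi_b=\mathbb P(b_i=b)$ and $j_*=\max\{j,\sqrt T\}$. Independence of the folds gives

$$C_{bj}:=\mathbb E\hat C_{bj}=\mathbb E\big[\mathbf 1\{b_i=b\}(E_jm_0\otimes E_jm_0+E_j\ell_0\otimes E_j\ell_0)\big],$$

with functions evaluated at $\alpha_i$. Put $\Omega_{bj}=\|(E_j-\hat P_{bj})C_{bj}(E_j-\hat P_{bj})\|_{\rm op}$. The function $f$ is a bounded linear combination of $m_0$ and $\ell_0$. The second-moment operator of $\mathbf 1\{b_i=b\}E_j\varrho_i$ thus has norm at most $C\Omega_{bj}$.

Telescoping in the coordinate resolution and using (4.1) gives

$$E_j(g-\Pi g)=\sum_{\text{dyadic }n\ge\max\{j,J\}}g_{jn},\qquad g_{jn}(x,\cdot)\in\mathcal V_n,\quad\|g_{jn}\|_\infty\le Cn^{-\tau_+}.$$

The first term is $P_j^aE_jg$ if $j>J$ and zero otherwise. The others are $(P_n^a-P_{n/2}^a)E_jg$. For $a\in I_b$, the functions $g_{jn}(\cdot,a)$ span a space of dimension $\lesssim n/\sqrt T$.

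Apply (3.1) for each $(b,j,n)$. Sum geometrically over $n$, and use Cauchy–Schwarz over $b$. Covariate frequencies above $N/2$ contribute $O(N^{-s})$. We obtain

$$|\mathcal E|\lesssim N^{-2}+\sum_jT^{-1/4}j_*^{1/2-\tau_+}\Big(\sum_b\Omega_{bj}\Big)^{1/2}.\tag{A.4}$$

With $r=k^d$, Weyl's inequality gives

$$\Omega_{bj}\le\lambda_{r+1}(C_{bj})+2\|\hat C_{bj}-C_{bj}\|_{\rm op}.$$

*The population eigenvalue.* Approximate $m_0$ and $\ell_0$ on $I_b$ by Taylor polynomials in $a$ on $\lfloor cr\rfloor$ equal subintervals. For small $c$, their coefficient functions span at most $r/2$ dimensions. The approximation error is $\lesssim(\sqrt T r)^{-\tau_-}$. The trace of $C_{bj}$ outside a space of dimension at most $r/2$ is at least $(r/2)\lambda_{r+1}(C_{bj})$. Hence

$$\sum_b\lambda_{r+1}(C_{bj})\lesssim r^{-1}(\sqrt T r)^{-2\tau_-}.\tag{A.5}$$

*The estimation error.* For independent centered $n\times n$ matrices $S_i$, [Tro16, Theorem I] gives

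$$\mathbb E\Big\|\sum S_i\Big\|_{\rm op}\le C\sqrt{\mathsf v\log2n}+C\log(2n)\big(\mathbb E\max_i\|S_i\|_{\rm op}^2\big)^{1/2},$$

where $\mathsf v=\max\{\|\sum\mathbb ES_iS_i^\top\|_{\rm op},\|\sum\mathbb ES_i^\top S_i\|_{\rm op}\}$. We apply this before symmetrization, separately for $D$ and $Y$.

Given $\alpha_i$, the mean of $E_j\hat Q_i^{(l)}$ has norm at most $C/j\le C\sqrt{j^d/T}$. By the Marcinkiewicz–Zygmund inequality in Hilbert space, every moment of $\|E_j\hat Q_i^{(l)}\|/\sqrt{j^d/T}$ is bounded. By (A.2), its second-moment operator has norm at most $C(j^{-2}+T^{-1})$. Therefore

$$\mathsf v\le C\frac{\pi_b}N\frac{j^d}T\Big(\frac1{j^2}+\frac1T\Big)\le C\frac{\pi_bj_*^d}{NT^2}.$$

The last inequality is immediate for $j\ge\sqrt T$. The case $j<\sqrt T$ occurs only if $d\ge2$, and then $j^{d-2}\le j_*^d/T$. The maximum term is $\lesssim j^d/(NT)$. With $\Delta_j=\{j_*^d/(NT^{3/2})\}^{1/2}$, summing over cells gives

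$$\sum_b\mathbb E\|\hat C_{bj}-C_{bj}\|_{\rm op}\lesssim\Delta_j+T\Delta_j^2.$$

If $\Delta_j\le1/T$, the right side is at most $2\Delta_j$. Otherwise $j_*^d>N/\sqrt T>T^{d/2}$, so $j>\sqrt T$. In that case we use instead $\sum_b\Omega_{bj}\le\sum_b\operatorname{tr}C_{bj}\le Cj^{-2}\le C\Delta_j$.

Substitution in (A.4) now yields

$$\mathbb E|\mathcal E|\lesssim N^{-2}+\sum_jT^{-1/4}j_*^{1/2-\tau_+}\big\{r^{-1/2}(\sqrt Tr)^{-\tau_-}+\Delta_j^{1/2}\big\}.$$

There are $O(\log N)$ summands, and they are nonincreasing in $j$. At $j=k$ the summand equals $k_*^{-\tau_+}(A_3+A_2)\le2\beta(k)$. Now use (A.1). $\square$

For small enough $\eta$, Lemmas A.2 and A.3 prove (5.1).

## B Proof of the Lower Bound

All disturbances in this appendix are Gaussian and serially independent. The measurement error is standard normal and independent of $(v,\varepsilon)$.

Take $m_0=h_0=0$, unit variances, and $\theta_0\in\{0,(4NT)^{-1/2}\}$. The Kullback–Leibler divergence is $1/8$, so $\mathfrak R_{NT}\ge c(NT)^{-1/2}$. This suffices if $k^\circ=1$.

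From now on $k=k^\circ>1$, so $\rho=\nu(k)=\beta(k)$. We construct two priors on the model, with slopes $0$ and $\theta_1$, where $\rho\lesssim|\theta_1|$. We show that the total variation distance between the resulting data laws tends to zero. Any estimator then errs by at least $|\theta_1|/2$ with probability at least $1/2-o(1)$ under one of the priors. Taking $\eta$ small proves the bound.

### B.1 Scales and profiles

Let $\bar A=\operatorname{med}\{A_1,A_2,A_3\}$. Then $\rho\le\bar A^2$. Indeed, either $\bar A=A_1$ and $\rho=k_*^{-s}$, or $\bar A^2\ge A_2^2\ge\nu(k)$. There are two cases.

- **Case I:** $A_3\le A_2$, so $\bar A=\min\{A_1,A_2\}$. Let $\kappa$ be the least power of two at least $k_*$.
- **Case II:** $A_3>A_2$, so $\bar A=A_3$. Let $\kappa$ be the least power of two at least $k$.

Let $r$ be the least power of two at least $k_*/\sqrt T$. Put $p=\kappa^d$, $M=p/r$ and $\mu=N^{-3\eta\tau_+}$. Note that $M$ is a power of two and $NT^2\rho^2=k^d\le p\le N^C$. Define the amplitudes

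$$B=\mu k_*^{-\tau_+}=\mu\rho/\bar A,\qquad A=\begin{cases}\mu\bar A&\text{in Case I},\\ \mu\bar A\sqrt M\asymp\mu(\sqrt Tp)^{-\tau_-}&\text{in Case II}.\end{cases}$$

Then $B\le A$, $B^2\le\mu^2\rho$ and $\sqrt TA\le C\mu$. In Case II, $\sqrt TA\le C\mu/p$.

Choose a smooth $\psi$ supported in $(-1,1)$ with $\sum_{n\in\mathbb Z}\psi(x-n)^2=1$. The periodized functions $\prod_{e\le d}\psi(2\kappa x_e-n_e)$, $n\in\mathbb Z_{2\kappa}^d$, form $2^d$ parity classes $\varsigma$. Let $\Psi_\varsigma(x)\in\mathbb R^p$ list the members of class $\varsigma$, which have disjoint supports. For $\lambda_1,\dots,\lambda_r\in\{\pm1\}^p$, define

$$K_\lambda(x,x')=\frac1r\sum_{l,\varsigma}\lambda_l^\top\Psi_\varsigma(x)\,\lambda_l^\top\Psi_\varsigma(x').$$

Then $K_\lambda(x,x)=1$ and $|K_\lambda|\le1$.

In Case I, the $\lambda_l$ have independent uniform signs, conditioned on $\|\sum_l\lambda_l\lambda_l^\top\|_{\rm op}\le N^\eta p$.

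In Case II, let $H_j$ and $H'_l$ be the rows of Hadamard matrices of orders $M$ and $r$. Set $\lambda_l=\xi_l\otimes H'_l$. The $\xi_l\in\{\pm1\}^M$ have independent uniform signs, conditioned on $\max_{l,j}|\xi_l^\top H_j|\le N^\eta\sqrt M$.

Each conditioning event has probability at least $1-N^{-2}$. In Case II this follows from Hoeffding's inequality. In Case I, an $r\times p$ random sign matrix has norm at most $C(\sqrt r+\sqrt p+z)$ with probability at least $1-2e^{-z^2}$ [Ver18, Theorem 4.4.5].

**Lemma B.1** (Overlap bound). *Let $\lambda,\lambda'$ be independent draws. Suppose $0\le z\le N^{-\eta}r^2p/4$ in Case I, or $0\le z\le p/4$ in Case II. Then $\langle K_\lambda,K_{\lambda'}\rangle\ge0$ and*

$$\log\mathbb E\exp(z\langle K_\lambda,K_{\lambda'}\rangle)\le2z/p+2N^{-2}.$$

*Proof.* The matrices $\Gamma_{\varsigma\varsigma'}=\int\Psi_\varsigma\Psi_{\varsigma'}^\top$ have norm at most $2^{-d}/p$. We have

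$$\langle K_\lambda,K_{\lambda'}\rangle=r^{-2}\sum_l\lambda_l'^\top\Gamma\lambda'_l,\qquad\Gamma=\sum_{\varsigma,\varsigma'}\Gamma_{\varsigma\varsigma'}^\top\Big(\sum_l\lambda_l\lambda_l^\top\Big)\Gamma_{\varsigma\varsigma'}\succeq0,$$

and $\operatorname{tr}\Gamma\le r/p$. For a uniform sign vector $\xi$ and $0\preceq\Gamma'\preceq I/4$, Gaussian linearization gives

$$\mathbb Ee^{\xi^\top\Gamma'\xi}\le\det(I-2\Gamma')^{-1/2}\le e^{2\operatorname{tr}\Gamma'}.$$

Fix $\lambda$ and remove the conditioning on $\lambda'$, at the cost of a factor $(1-N^{-2})^{-1}$. In Case I, $\|\Gamma\|_{\rm op}\le N^\eta/p$. Apply the last display to each $\lambda'_l$ with $\Gamma'=z\Gamma/r^2$.

In Case II the $\lambda_l$ are orthogonal, so $\|\Gamma\|_{\rm op}\le1/p$. Write $\lambda'_l=F_l\xi'_l$, where $\|F_l\|_{\rm op}^2=r$ and $\sum_lF_lF_l^\top=rI$. Apply the display with $\Gamma'=zF_l^\top\Gamma F_l/r^2$. In both cases the traces sum to at most $z/p$. $\square$

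Let $\varphi$ be smooth, supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/3,2/3]$. Cut $[0,1)$ into equal intervals indexed by $(\varsigma,l,\omega)$, where $l\le r$ and $\omega$ ranges over $q+1$ equally spaced angles. For $y$ at relative position $u$ in such an interval, set

$$\Lambda(x,y)=c_1\varphi(u)\cos(\omega)\,\lambda_l^\top\Psi_\varsigma(x).$$

In Case II, also cut the middle third of the interval into $M$ equal pieces. For $y$ at relative position $u'$ in piece $j$, set

$$\Theta(x,y)=\varphi(u')\cos(\omega+\omega_{lj})\,(H_j\otimes H'_l)^\top\Psi_\varsigma(x),\qquad\omega_{lj}=\arccos\frac{\xi_l^\top H_j}{N^\eta\sqrt M},$$

and set $\Theta=0$ elsewhere. Extend both profiles periodically in $y$.

An *ideal draw* takes $\varsigma,l,u,\omega$ independent and uniform, with $\omega$ uniform on the whole circle. The pair $(\Lambda,\Theta)$ is then symmetric about zero. Since $\sum_j(\xi_l^\top H_j)H_j=M\xi_l$, a suitable constant $c_1$ gives

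$$\mathbb E[\Lambda(x)\Lambda(x')]=K_\lambda(x,x'),\qquad\mathbb E[\Theta(x)\Lambda(x')]=\frac{c_2}{N^\eta\sqrt M}K_\lambda(x,x'),\tag{B.1}$$

with a constant $c_2>0$. The law of the function $\Theta$ under an ideal draw does not depend on $\lambda$, because $\omega+\omega_{lj}$ is uniform.

### B.2 The two hypotheses

Choose $\chi\in C_c^\infty(0,1)$ such that

$$\int z^n\chi(z)^2dz=\int_0^1z^ndz,\qquad 0\le n\le q.\tag{B.2}$$

To construct it, place narrow disjoint bumps $\chi_e$ with $\int\chi_e^2=1$ at the $q+1$ Gauss–Legendre nodes. For $\chi=\sum_e\sqrt{w_e}\chi_e$, (B.2) is a linear system close to an invertible Vandermonde system. Its solution is close to the Gauss weights and is therefore positive.

Cut the coordinate interval into $G=\lceil\sqrt TN^\eta\rceil$ equal cells, and draw $\lambda$ independently for each cell. Let $z$ be the relative position of $a$ in its cell, and let $R=\lceil N^\eta\rceil$. Below, $\chi\Lambda$ means $\chi(z)\Lambda(x,Rz)$, and similarly for $\chi\Theta$. Generate

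$$(U_{it},V_{it})\sim\mathcal N\big((f,g)(X_{it},\alpha_i),\,I-\Sigma\big).$$

Under the alternative, take

$$\text{Case I:}\quad f=A\chi\Lambda,\quad g=B\chi\Lambda,\quad\Sigma=\begin{pmatrix}A^2&AB\\AB&B^2\end{pmatrix};$$

$$\text{Case II:}\quad f=A\chi\Theta,\quad g=B\chi\Lambda-\iota\vartheta f,\quad\Sigma=\begin{pmatrix}0&\vartheta\\ \vartheta&B^2\end{pmatrix}.$$

Here $\iota=\mathbf 1\{\tau_m\le\tau_h\}$ and $\vartheta=c_2AB/(N^\eta\sqrt M)=c_2\mu^2N^{-\eta}\rho$. Under the null, keep $f$ and $\Sigma_{11}$, and set $g$ and the other entries of $\Sigma$ to zero.

If $\tau_m\le\tau_h$, let $(D,Y)=(U,V)$. The model holds with $\theta_0=-\Sigma_{12}/(1-\Sigma_{11})$, $m_0=f$ and $h_0=g-\theta_0f$. In both cases $h_0$ is a bounded multiple of $B\chi\Lambda$. If $\tau_m>\tau_h$, let $(D,Y)=(V,U)$. Then $\theta_0=-\Sigma_{12}/(1-\Sigma_{22})$, $m_0=g$ and $h_0=f-\theta_0g$.

The errors $v,\varepsilon$ are independent, with variances in $[1/2,1]$. Derivatives of order $n$ are $O((N^{2\eta}k_*)^n)$ for $\chi\Lambda$ and $O((N^{2\eta}\sqrt Tp)^n)$ for $\chi\Theta$. The choice of $\mu$ thus makes the required Hölder norms tend to zero. Both priors are supported on the class, the null slope is zero, and $|\theta_1|\ge c\mu^2N^{-\eta}\rho$.

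### B.3 Reduction to an ideal experiment

Let $\mathbb Q$ be the law of one unit's $(X_t,U_t,V_t)_{t\le T}$ with uniform covariates and independent standard normal $U_t,V_t$. Write $W_t=(U_t,V_t)^\top$.

**Lemma B.2** (Hermite expansion). *Suppose a unit has a random mean function $\mathbf f=(f,g)^\top$, independent of its covariates, with $|f|\le CA$ and $|g|\le CB$. Suppose the noise covariance is $I-\Sigma$, with $|\Sigma_{11}|\le CA^2$, $|\Sigma_{12}|\le CAB$ and $|\Sigma_{22}|\le CB^2$. Let $\mathcal L$ be the likelihood ratio to $\mathbb Q$. Its Hermite component of degrees $(n_1,n_2)$ in $(U,V)$ has $L^4(\mathbb Q)$ norm at most $(C\sqrt TA)^{n_1}(C\sqrt TB)^{n_2}$.*

*If $\mathbf f$ is symmetric about zero, the components of odd total degree vanish. The component of total degree two is*

$$\sum_{t<t'}W_t^\top\mathbb E[\mathbf f(X_t)\mathbf f(X_{t'})^\top]W_{t'}+\frac12\sum_t\operatorname{tr}\big[\{\mathbb E[\mathbf f(X_t)\mathbf f(X_t)^\top]-\Sigma\}(W_tW_t^\top-I)\big],\tag{B.3}$$

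*where the expectations are over $\mathbf f$.*

*Proof.* At one date and for fixed $\mathbf f$, the orthonormal Hermite coefficients satisfy

$$\sum_nc_nz^n/\sqrt{n!}=\exp(z^\top\mathbf f-z^\top\Sigma z/2).$$

Cauchy's estimate with radii $(\sqrt{n_1}/A,\sqrt{n_2}/B)$ gives $|c_n|\le(CA)^{n_1}(CB)^{n_2}$. The coefficients of $\mathcal L$ are expectations of products of these over dates. At most $T^{n_1+n_2}$ of them have degrees $(n_1,n_2)$. This proves the bound in $L^2$, conditionally on the covariates. By Gaussian hypercontractivity, the $L^4$ norm of a degree-$n$ component is at most $3^{n/2}$ times its $L^2$ norm. The remaining claims follow from the generating function. $\square$

Reveal the cell containing each $\alpha_i$, and condition on these labels and on all $Z_{it}$. Their law is the same under both hypotheses and is independent of $\lambda$. With probability tending to one, each cell contains at most $2N/G$ units, and each unit mean $\bar Z_i$ lies within $N^{\eta/2}/\sqrt T$ of its cell's left endpoint. We work on this event.

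The conditional density of unit $i$'s relative position $z$ is proportional to $\exp(e_1z-e_2z^2)$, with $|e_1|\le N^{-\eta/2}$ and $0\le e_2\le N^{-\eta}$. It is uniformly within $CN^{-\eta q/2}$ of a polynomial density $\tilde\pi_i$ of degree at most $q$ with bounded coefficients.

In the *ideal experiment*, $\chi(z)$ is evaluated at $z\sim\tilde\pi_i$, and the profiles are evaluated at an independent ideal draw. By (B.2), $\mathbb E\chi(z)^2=1$ exactly.

**Lemma B.3.** *For large $q$, under either hypothesis, the actual and ideal experiments are within $1/N$ in total variation.*

*Proof.* Fix $\lambda$ and one unit. A Hermite coefficient of degrees $(n_1,n_2)$ with $n_1+n_2\le q$ is the expectation of a polynomial in the mean functions. Apart from amplitudes, each nonconstant monomial has the form $\chi(z)^n\Xi(Rz)$, with $1\le n\le q$ and $\Xi$ bounded and periodic.

The function $\tilde\pi_i\chi^n$ is smooth and compactly supported in $(0,1)$, with bounded derivatives. Its shifted Riemann sums of mesh $1/R$ therefore equal its integral up to $O(R^{-q})$. Hence

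$$\mathbb E[\chi(z)^n\Xi(Rz)]=\int\tilde\pi_i\chi^n\int_0^1\Xi+O(N^{-\eta q/2}).$$

As a function of $\omega$, $\Xi$ is a trigonometric polynomial of degree at most $q$. Its average over $q+1$ equally spaced angles equals its average over the circle. The actual and ideal coefficients thus differ by $O(N^{-\eta q/2}A^{n_1}B^{n_2})$.

By Lemma B.2, the components of total degree above $q$ have norm $O(\mu^q)$. The two likelihood ratios therefore differ by $O(N^{-\eta q/2})\le N^{-2}$ in $L^2(\mathbb Q)$. Sum over units and average over $\lambda$. $\square$

Let $\mathbb P_0,\mathbb P_1$ be the ideal laws of the whole sample, mixed over $\lambda$. It remains to show that they are close.

### B.4 Case I: factors below the spectral noise

Consider the one-variable ideal experiment with mean $\sqrt t\,\chi\Lambda$ and noise variance $1-t$. Let $\Phi(t)$ be the divergence of its mixed sample law from pure noise. For $t\le2A^2$, Lemma B.2, (B.1) and $K_\lambda(x,x)=1$ give, for each unit,

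$$\mathbb E_{\mathbb Q}[\mathcal L_\lambda\mathcal L_{\lambda'}]\le1+\tfrac12T^2t^2\langle K_\lambda,K_{\lambda'}\rangle+CT^4A^8.$$

Since $A\le\mu A_2$, we have $NT^2t^2/G\le4\mu^4N^{-\eta}r^2p$. Bound each cell's divergence by the logarithm of the second moment of its likelihood ratio. Lemma B.1 with $z=NT^2t^2/G$ then gives

$$\Phi(t)\le C\big(NT^2A^4/p+NT^4A^8+1/N\big),\qquad t\le2A^2.\tag{B.4}$$

This bound may be large. We need only the increment contributed by $V$.

Let $n=\lfloor A^2/B^2\rfloor\ge1$ and $w=(A,B,\dots,B)^\top\in\mathbb R^{n+1}$. Generate arrays $(U,V_1,\dots,V_n)$ with mean $w\chi\Lambda$ and noise covariance $I-ww^\top$. After a rotation, $(X,U,V_1,\dots,V_j)$ has divergence $\Phi(A^2+jB^2)$ from pure noise. The chain rule and convexity of divergence give

$$\begin{aligned}\Phi(A^2+jB^2)-\Phi(A^2+(j-1)B^2)&=\mathbb E\,{\rm KL}\big(\text{law}(V_j\mid X,U,V_1,\dots,V_{j-1})\,\|\,\mathcal N(0,I)\big)\\&\ge\mathbb E\,{\rm KL}\big(\text{law}(V_j\mid X,U)\,\|\,\mathcal N(0,I)\big)={\rm KL}(\mathbb P_1\|\mathbb P_0).\end{aligned}$$

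Summing over $j\le n$ and using (B.4),

$${\rm KL}(\mathbb P_1\|\mathbb P_0)\le C\big(NT^2A^2B^2/p+NT^4A^6B^2+1/N\big).$$

The first term is at most $\mu^4$, because $AB=\mu^2\rho$. For the second, use $A^4\le\mu^4A_2^4$ and $AB\le\mu^2k_*^{-s}$. It is at most $\mu^8T^{3/2}k_*^{d+2-2s}\le\mu^8k_*^{d+5-2s}\le\mu^8$. The divergence therefore tends to zero.

### B.5 Case II: factors concealed among others

The ideal law of $f$ does not depend on $\lambda$. Under the null, each unit therefore has a likelihood ratio $\mathcal L_0$ free of $\lambda$. This is also the marginal likelihood ratio of $(X,U)$ under the alternative. Jensen's inequality gives $\mathcal L_0\ge e^{-CTA^2}\ge1/2$, and Lemma B.2 gives $\|\mathcal L_0-1\|_2\le CTA^2$.

The difference $\Delta_\lambda=\mathcal L_\lambda-\mathcal L_0$ contains only components of even total degree with $n_2\ge1$. Hence $\|\Delta_\lambda\|_4\le CTAB$, and its components of degree at least four have combined norm at most $CT^2A^3B$. By (B.1) and (B.3), its degree-two component is

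$$\sum_{t<t'}K_\lambda(X_t,X_{t'})\{\vartheta(U_tV_{t'}+V_tU_{t'})+B^2V_tV_{t'}\},$$

up to a term of $L^2$ norm $O(TA^3B)$ arising from $-\iota\vartheta f$. Hölder's inequality gives

$$|\mathbb E_{\mathbb Q}[\Delta_\lambda\Delta_{\lambda'}(\mathcal L_0^{-1}-1)]|\le CT^3A^4B^2.$$

The other two remainders contribute no more than this order. Since $\mathbb E_{\mathbb Q}\Delta_\lambda=0$,

$$\mathbb E_{\mathbb Q}\frac{\mathcal L_\lambda\mathcal L_{\lambda'}}{\mathcal L_0}\le1+\tfrac12T^2(2\vartheta^2+B^4)\langle K_\lambda,K_{\lambda'}\rangle+CT^3A^4B^2.$$

Both $\vartheta$ and $B^2$ are $O(\mu^2\rho)$, so $NT^2(2\vartheta^2+B^4)\le C\mu^4p$. Also,

$$NT^3A^4B^2=NT^2\mu^4\rho^2M\cdot TA^2\le\mu^4p^2\cdot C\mu^2p^{-2}=C\mu^6.$$

Multiply over units and apply Lemma B.1 in each cell with $z=NT^2(2\vartheta^2+B^4)/G$. This gives

$$\log\mathbb E_{\mathbb P_0}\big[(d\mathbb P_1/d\mathbb P_0)^2\big]\le C(\mu^4+1/N)\to0.$$

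The total variation distance tends to zero in both cases, which completes the proof of Theorem 5.1. $\square$

## C Proofs of the Corollaries

*Proof of Corollary 5.2.* At $k=T^{1/d}$, we have $\nu(k)=(NT)^{-1/2}$. Direct substitution gives

$$\sqrt{NT}\,\beta(k)=\operatorname{med}\big\{(N/T^{\gamma_1})^{1/2},\,(N/T^{\gamma_2})^{1/4},\,(N/T^{\gamma_3})^{1/2}\big\}.$$

This is at most $N^{-c}$ in part (i) and at least $N^c$ in part (ii). Multiply $k$ by $N^{-c'}$ in part (i) and by $N^{c'}$ in part (ii). Doing so changes $\beta$ by a factor of at most $N^{Cc'}$. For small $c'$, (3.2) shows that $\sqrt{NT}\rho$ tends polynomially to zero or infinity, respectively. Theorem 5.1 now gives part (ii), and makes the remainder in (5.1) negligible in part (i).

The independent unit sums $T^{-1/2}\sum_tv_{it}\varepsilon_{it}$ have bounded fourth moments. Their variance tends to $\sum_j\gamma_v(j)\gamma_\varepsilon(j)$. As in [Zho26, Lemma E.8], this is positive, being proportional to the integral of a product of two nonzero nonnegative trigonometric polynomials. Lyapunov's theorem gives the normal limit.

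Finally, $\sqrt{NT}\rho\to0$ implies $k<T$ eventually. By Lemma A.1, $\hat v$ and $\hat\varepsilon$ are consistent in empirical mean square. Cauchy–Schwarz then gives consistency of their sample autocovariances. $\square$

*Proof of Corollary 5.3.* For fixed $T$, the function $\nu(k)$ crosses $k_*^{-\tau_+}A_l$ at $k\asymp N^{1/(2s_l+d)}$, for $l=1,2,3$. The point $k^\circ$ is the median of these three crossings. Hence $\rho\asymp N^{-s^*/(2s^*+d)}$, and Theorem 5.1 applies. The last claim follows from $s_2-s=\tau_+-\tau_--1$ and $s_3-s=(d-1)(\tau_-+1/2)$. $\square$
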